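# The power of exact conditional tests: normal models and nondecomposable tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations an exact conditional test of fit needs. Suppose a discrete exponential family has $n$ cells, and its sufficient statistics span $d$ dimensions and generate a normal semigroup. Then one exact test detects every alternative at Hellinger distance $\varepsilon$ from $O((\sqrt n+d\log(n/\varepsilon))/\varepsilon^2)$ observations. For large $n$, $\varepsilon\le 1/5$ and $d\log(n/\varepsilon)\le\sqrt n$, no test of any kind improves on this order. Without normality, conditioning can be exponentially costly. For each fixed nondecomposable hierarchical model with $\ell$ levels per factor, $\ell$ large, exact tests need at least $e^{c\ell^2}$ observations at distance $1/\ell$, while polynomially many suffice for an unconditional test. The algebra enters through a lower bound on the maximized probability of the sufficient statistic, valid on every fiber of every normal model.

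## 1. Introduction

This paper concerns the power of tests that condition on a sufficient statistic. Diaconis and Sturmfels (1998) showed how to carry out such tests in any discrete exponential family, with sparse tables as the main motivation. The level of these tests is guaranteed. We ask whether they can detect a false model, and how much data this takes.

Two examples show the range of possibilities. First, take three cells with scores $0,1,D$ and probabilities proportional to $1,e^{\theta},e^{D\theta}$. If all $N$ observations fall in the middle cell, the data have probability at most $2^{-N}$ for every $\theta$. Yet for $N<D$ no other table has the same total score, so the conditional $p$-value is one.

Second, suppose people rank ten items, and the sufficient statistic records how often each item takes each position. There are $n=3{,}628{,}800$ cells, so almost all will be empty. We show that for models of this kind an exact test needs order $\sqrt n$ observations, as does the best unconditional test. The difference between the examples is a property of the semigroup of sufficient statistics.

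In general, let the cells be $1,\dots,n$, with $n\ge2$. Attach to cell $i$ an integer vector $a_i$ whose first coordinate is $1$, and let $d$ be the dimension of the span of the $a_i$. The model $\mathcal M$ is the closure of the family

$$q_\theta(i)=\exp\{\theta\cdot a_i-\psi(\theta)\}.\tag{1.1}$$

For independent observations $X_1,\dots,X_N$, put $t=a_{X_1}+\dots+a_{X_N}$. Its first coordinate $|t|=N$ is its *size*. Let $\mathcal Y_t$ be the set of words $(x_1,\dots,x_N)$ with statistic $t$, and let $U_t$ be the uniform law on $\mathcal Y_t$. This is the conditional law of the data under every member of $\mathcal M$. The tables of counts of these words form the *fiber* of $t$.

Distances are measured by $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Fix $0<\alpha\le1/4$ and let $0<\varepsilon\le1$. Positive constants $C,c$ depend only on $\alpha$ unless we say otherwise.

**DEFINITION.** A test, possibly randomized, is *exact* if it rejects with probability at most $\alpha$ under every $U_t$. Let $N_{\rm ex}(\varepsilon)$ be the least $N$ for which some exact test has power at least $1-\alpha$ at every $p$ with $h(p,\mathcal M)\ge\varepsilon$. Define $N_{\rm all}(\varepsilon)$ in the same way, allowing all tests of level $\alpha$ on $\mathcal M$.

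An exact test remains exact if further observations are taken and ignored. Every similar test of size $\alpha$ is exact, because the functions $e^{\theta\cdot t}$ are linearly independent. The empirical distribution $\hat p$ satisfies $Eh^2(\hat p,p)\le n/N$, so for every model

$$N_{\rm all}(\varepsilon)\le Cn/\varepsilon^2.\tag{1.2}$$

Call the model *normal* if every vector that is both an integer combination and a nonnegative real combination of the $a_i$ is a nonnegative integer combination of them. Our main result, Theorem 3.2, is that every normal model satisfies

$$N_{\rm ex}(\varepsilon)\le C\,\frac{\sqrt n+d\log(n/\varepsilon)}{\varepsilon^2}.\tag{1.3}$$

There is no condition on the smallest cell probability or on the existence of a finite maximum likelihood estimate.

In the other direction, consider no three-factor interaction in an $\ell\times\ell\times\ell$ table. Theorem 4.2 shows that for large $\ell$,

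$$e^{c\ell^2}\le N_{\rm ex}(1/\ell)\le e^{C\ell^2},\qquad\text{while}\qquad N_{\rm all}(1/\ell)\le C\ell^5.\tag{1.4}$$

These results concern sample size. We make no claim about running time.

Section 2 constructs the test, for an arbitrary model, and reviews the literature. Section 3 proves a likelihood inequality for normal models, deduces (1.3), and describes what happens without normality. Section 4 proves (1.4) and extends the lower bound to all nondecomposable hierarchical models. Section 5 treats ranked data.

## 2. Stochastics

This section shows that in every model an exact test can compare the true distribution with its Rao–Blackwell estimate. Section 2.1 defines the statistic, Section 2.2 analyzes it, and Section 2.3 discusses earlier work.

We use $h$ for arbitrary nonnegative vectors and write $u(E)=\sum_{i\in E}u_i$. The function $h$ is a metric, and

$$h^2(u,v)\le\sum_i\frac{(u_i-v_i)^2}{u_i+v_i}\le2h^2(u,v),\qquad u(E)\le2v(E)+2h^2(u,v).\tag{2.1}$$

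Also $h^2(u+u',v+v')\le h^2(u,v)+h^2(u',v')$. For probability vectors, $h^2$ is at most the Kullback–Leibler divergence $\mathrm{KL}$.

### 2.1. A test statistic

Let $N=4m$. Consider an exchangeable string of more than $m$ letters, in which one letter has law $r$ and two letters have law $r^{(2)}$. Associate with it

$$\mu=mr,\qquad B=m^2h^2(r^{(2)},r\otimes r),\qquad \sigma_{ij}=m^2r^{(2)}_{ij}\,\mathbf 1\{r^{(2)}_{ij}>4r_ir_j\},$$

$$G=\Big\{i:\ r_i>0,\ \sum_j\sigma_{ij}\le\mu_i\Big\}.\tag{2.2}$$

The set $G$ screens out cells that are strongly tied to other cells.

For the law $U_s$, write $r_s$ for the one-letter law. Thus $r_s(i)=|\mathcal Y_{s-a_i}|/|\mathcal Y_s|$, which is the Rao–Blackwell estimate of the probability of cell $i$.

The statistic is formed in three steps.

(i) Split the data into halves of length $2m$. Choose $k$ uniformly from $\{0,\dots,m-1\}$ and set aside the first $k$ letters of each half.

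(ii) For $j=1,2$, let $s_j$ be the statistic of the remaining $2m-k$ letters of half $j$. Let $\mu_j,B_j,G_j$ be the quantities (2.2) for $U_{s_j}$. Let $Z_j$ be the table of counts of the last $m$ letters of half $j$.

(iii) Put $u=\mu_1+\mu_2$, $Z=Z_1+Z_2$ and $G=G_1\cap G_2$. Define

$$S=\sum_{i\in G}\frac{(Z_{1i}-\mu_{1i})(Z_{2i}-\mu_{2i})}{u_i},\qquad W=|S|+h^2(\mu_1,\mu_2)+u(G^c)+Z(G^c).\tag{2.3}$$

The main term $S$ is a split-sample form of Pearson's statistic, centered at conditional expectations.

**THEOREM 2.1.** *Take any model (1.1). Let $L\ge1$ be such that $t$ has at most $e^L$ possible values of size $N=4m$, and put $\Lambda=\sqrt n+L$.*

*(a) Under every $U_t$, $EW\le87\Lambda$. Hence the test that rejects when $W>87\Lambda/\alpha$ is exact.*

*(b) If the observations are independent with any common law $p$, then with probability at least $1-\alpha$,*

$$Nh^2(p,r_{s_1})\le C(W+\Lambda).$$

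### 2.2. Analysis of the statistic

Let $\mathcal F$ be generated by $k$, the letters set aside, $s_1$ and $s_2$. Under $U_t$, and also under independent sampling from $p$, the two remaining strings are independent and exchangeable given $\mathcal F$.

In the first case their conditional laws are $U_{s_1}$ and $U_{s_2}$. In the second case, write $\lambda_j,B'_j,G'_j$ for the quantities $\mu,B,G$ of their conditional laws. Statistics of any fixed size below $N$ also take at most $e^L$ values.

**LEMMA 2.2.** *Under $U_t$, we have $EB_j\le L$ and $Eh^2(\mu_1,\mu_2)\le4L$. Under independent sampling from $p$, we have $EB_j'\le L$ and $Eh^2(\lambda_j,mp)\le L$.*

**PROOF.** Under $U_t$, let $e_i$ be the conditional entropy of one letter given $i$ others. It is nonincreasing in $i$. The last $m$ letters are independent of the first $3m$ given their own statistic. So the mutual information between the two groups is at most $L$, that is,

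$$\sum_{i=0}^{m-1}(e_i-e_{3m+i})\le L.\tag{2.4}$$

In particular, $e_{2m}-e_{3m}\le L/m$.

Fix $k$. A remaining string has the same conditional law given $\mathcal F$ as given the $2m+k$ letters outside it. The conditional mutual information of two of its letters is therefore $e_{2m+k}-e_{2m+k+1}$. The average over $k$ is at most $L/m^2$, so $EB_j\le L$.

Let $r$ be the law of a remaining letter given only the $2k$ letters set aside. It is the same for both halves, and for fixed $k$,

$$E\,\mathrm{KL}(r_{s_j}\|r)=e_{2k}-e_{2m+k}\le e_k-e_{3m+k}.$$

By (2.4) the average over $k$ is at most $L/m$. The triangle inequality gives $Eh^2(\mu_1,\mu_2)\le4L$.

Now sample from $p$. Let $\iota_l$ be the mutual information between one of $l$ observations and the statistic of all $l$. Independence gives $l\iota_l\le L$. Taking $l=2m-k$ yields $Eh^2(\lambda_j,mp)\le L$. By the chain rule, two of the $l$ observations have conditional mutual information $\iota_{l-1}-\iota_l$ given the statistic. The average over $m<l\le2m$ is at most $\iota_m/m\le L/m^2$. Hence $EB'_j\le L$. $\square$

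**LEMMA 2.3.** *In the setting of (2.2), let $\Sigma$ be the covariance matrix of the counts of $m$ letters. Then $\mu(G^c)\le4B$ and*

$$\Big(\sum_{i,j\in G}\frac{\Sigma_{ij}^2}{\mu_i\mu_j}\Big)^{1/2}\le F:=2\sqrt n+3\sqrt B .$$

**PROOF.** If $x>4y$, then $(\sqrt x-\sqrt y)^2\ge x/4$. Hence $\sum_{ij}\sigma_{ij}\le4B$, which proves the first claim. Next,

$$\Sigma_{ij}=(\mu_i\delta_{ij}-mr_ir_j)+m(m-1)(r^{(2)}_{ij}-r_ir_j).$$

Divide by $\sqrt{\mu_i\mu_j}$. The first term becomes a submatrix of an orthogonal projection, so its Frobenius norm is at most $\sqrt n$.

For the second term, note that $(x-y)^2/y\le9(\sqrt x-\sqrt y)^2$ when $x\le4y$. Pairs with $r^{(2)}_{ij}\le4r_ir_j$ therefore contribute at most $9B$ to the squared norm. Since $\sigma$ is symmetric, $\sigma_{ij}\le\mu_j$ for $j\in G$. The other pairs thus contribute at most

$$\sum_{i,j\in G}\frac{\sigma_{ij}^2}{\mu_i\mu_j}\le\sum_{i\in G}\frac1{\mu_i}\sum_j\sigma_{ij}\le n.\qquad\square$$

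We record three consequences for two independent exchangeable strings with centered counts $\xi_1,\xi_2$. If $b$ is supported on $G_j$, then

$$\operatorname{Var}(b\cdot\xi_j)\le F_j\sum_ib_i^2\mu_{ji}.\tag{2.5}$$

If $w$ is supported on $G_1\cap G_2$ and $0\le w_i\le K/(\mu_{1i}+\mu_{2i})$ there, the Cauchy–Schwarz inequality gives

$$E\Big(\sum_iw_i\xi_{1i}\xi_{2i}\Big)^2=\sum_{i,j}w_iw_j\Sigma_{1,ij}\Sigma_{2,ij}\le K^2F_1F_2.\tag{2.6}$$

Finally, (2.1) gives

$$(\mu_1+\mu_2)\big((G_1\cap G_2)^c\big)\le12(B_1+B_2)+4h^2(\mu_1,\mu_2).\tag{2.7}$$

**PROOF OF THEOREM 2.1.** (a) Lemma 2.2 and (2.7) give $EZ(G^c)=Eu(G^c)\le40L$. By (2.6), $E|S|\le E\sqrt{F_1F_2}\le2\sqrt n+3\sqrt L$. Adding the four terms of $W$ proves the bound. Markov's inequality shows that the test is exact.

(b) By Lemma 2.2, with probability at least $1-\alpha/2$,

$$\sum_{j=1,2}\big\{h^2(\lambda_j,mp)+B_j'\big\}\le8L/\alpha.$$

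Condition on $\mathcal F$ and suppose that this holds. Put

$$v=\lambda_1+\lambda_2,\qquad G'=G_1'\cap G_2',\qquad \Theta=\Lambda+h^2(\mu_1,\mu_2).$$

We apply (2.5)–(2.7) to the true conditional laws. Their constants $F$ are at most $C\Lambda$, and $v(G'^c)\le CL$.

The weights $1/u_i$ may be too large for these laws, so we truncate them. Put $w_i=1/\max(u_i,v_i/10)$ on $G\cap G'$ and $w_i=0$ elsewhere. Let

$$A=\{i\in G\cap G':v_i>10u_i\},\qquad S'=\sum_iw_i(Z_{1i}-\mu_{1i})(Z_{2i}-\mu_{2i}).$$

For every cell,

$$(Z_{1i}-\mu_{1i})(Z_{2i}-\mu_{2i})\ge\mu_{1i}\mu_{2i}-u_iZ_i,\qquad 4\mu_{1i}\mu_{2i}=u_i^2-(\mu_{1i}-\mu_{2i})^2 .$$

Using this on $A$ and on $G\setminus G'$ gives

$$S\ge S'-Z(A)+\tfrac14u(G\setminus G')-\tfrac12h^2(\mu_1,\mu_2)-Z(G'^c).\tag{2.8}$$

Write $\delta_j=\lambda_j-\mu_j$, and set

$$Q=\sum_iw_i(v_i-u_i)^2,\qquad D=\sum_iw_i(\delta_{1i}-\delta_{2i})^2.$$

Since $w_i\le1/u_i$ and $w_i\le10/v_i$, (2.1) shows that $D\le C\Theta$. Conditional independence gives

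$$ES'=\sum_iw_i\delta_{1i}\delta_{2i}=(Q-D)/4.$$

On $A$ we have $w_i(v_i-u_i)^2\ge8v_i$, so $EZ(A)=v(A)\le Q/8$.

For the fluctuations, substitute $Z_j-\mu_j=\delta_j+\xi_j$ in $S'$. By (2.6), the term quadratic in $\xi$ has variance at most $C\Lambda^2$. By (2.5), each linear term has variance at most $C\Lambda\sum_iw_i\delta_{ji}^2\le C\Lambda(Q+D)$. Again by (2.5), $\operatorname{Var}Z(O)\le C\Lambda v(O)$ for every $O\subseteq G'$.

Thus $S'-Z(A)$ has mean at least $Q/8-C\Theta$ and standard deviation at most $C(\Theta+\sqrt{\Theta Q})$. By the Chebyshev and Markov inequalities, with conditional probability at least $1-\alpha/2$,

$$S'-Z(A)\ge\frac Q{16}-C\Theta,\qquad Z(G'^c)\le CL,\qquad v(G'\setminus G)\le2Z(G^c)+C\Lambda .$$

On this event, (2.8) gives $Q+u(G\setminus G')\le C(W+\Lambda)$. Therefore

$$h^2(u,v)\le Q+u(G^c)+u(G\setminus G')+v(G'^c)+v(G'\setminus G)\le C(W+\Lambda).$$

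Finally, $h^2(u,2\mu_1)\le h^2(\mu_1,\mu_2)\le W$ and $h^2(v,2mp)\le CL$. The triangle inequality now bounds $h^2(2mp,2\mu_1)=2m\,h^2(p,r_{s_1})$ by $C(W+\Lambda)$. $\square$

It remains to know whether $r_s$ is close to the model. Write $P_q(s)$ for the probability that $|s|$ observations from $q$ have statistic $s$.

**COROLLARY 2.4.** *In Theorem 2.1, suppose also that $\max_{q\in\mathcal M}P_q(s)\ge e^{-L}$ for every attainable $s$ of size at most $N$. Then the test has power at least $1-\alpha$ at every $p$ with $Nh^2(p,\mathcal M)\ge C\Lambda$.*

**PROOF.** For the maximizing $q$, the law $q^{\otimes|s|}$ is constant on $\mathcal Y_s$. Divergence from a product law is superadditive, so

$$|s|\,\mathrm{KL}(r_s\|q)\le\mathrm{KL}(U_s\|q^{\otimes|s|})=-\log P_q(s)\le L.$$

Thus $Nh^2(r_{s_1},\mathcal M)\le4L$. If the test accepts and the event in Theorem 2.1(b) occurs, then $Nh^2(p,\mathcal M)\le C'\Lambda$. Take $C>C'$. $\square$

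**REMARK.** The one- and two-letter laws in (2.2) are determined by first and second moments of the hypergeometric distribution. These are the kind of quantity that the Markov chains of Diaconis and Sturmfels (1998) estimate.

### 2.3. Literature review

Whether conditioning wastes power has been debated since the exchange between Fisher and Barnard; see Yates (1984). Lehmann (1986) gives the classical theory of similar tests. Lockhart (2012) obtains conditional limit laws for tests of fit in a fixed exponential family. Barber and Janson (2022) and Howes (2023) discuss how conditional tests can be calibrated and extended.

Sample sizes for unconditional tests have been studied intensively. Paninski (2008) proved the $\sqrt n/\varepsilon^2$ lower bound for testing uniformity. Acharya, Daskalakis and Kamath (2015) treat several composite hypotheses, including complete independence, by estimating first and then applying a chi-square statistic on selected cells. Daskalakis, Kamath and Wright (2018) treat Hellinger separation. The statistic (2.3) follows their general plan.

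For exact tests, the closest results concern permutation tests. Kim, Balakrishnan and Wasserman (2022) and Berrett, Kontoyiannis and Samworth (2021) prove rate optimality for independence, and the former also for two samples. Kim, Neykov, Balakrishnan and Wasserman (2023) show that permutation tests attain the rates of Canonne, Diakonikolas, Kane and Stewart (2018) for conditional independence. In those models the specialized rates can be better than (1.3). The proofs use a group acting on the data, and a general model supplies no such group.

Conditioning on a random number of letters, as in Lemma 2.2, is the pinning device of Montanari (2008) and Raghavendra and Tan (2012). Austin (2019) gives related decompositions into nearly product measures.

Theorem 3.1 below is a lower bound of capacity type. Earlier bounds of this type for stable polynomials and for two-way tables are due to Gurvits (2008), Barvinok (2009) and Brändén, Leake and Pak (2023). Leake and Mohammadi Yekta (2026) study counting in totally unimodular polytopes. Our proof uses the Gumbel perturbations of Papandreou and Yuille (2011) and Hazan and Jaakkola (2012).

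De Loera and Onn (2006) showed that Markov bases of three-way tables are arbitrarily complicated, and Berstein and Onn (2009) gave exponential lower bounds for their Graver complexity. The construction in Section 4 is in this tradition.

## 3. Semigroups

Section 3.1 verifies the hypothesis of Corollary 2.4 for normal models. Section 3.2 gives the resulting sample size and its optimality. Section 3.3 treats general models.

### 3.1. A likelihood inequality

**THEOREM 3.1.** *In a normal model, at most $(2nN)^{2d}$ statistics have size $N\ge1$. Every such statistic $t$ satisfies*

$$\max_{q\in\mathcal M}P_q(t)\ge(2nN)^{-5d}.$$

**PROOF.** By Carathéodory's theorem, $t=\sum y_ia_i$ with $y_i\ge0$ and at most $d$ nonzero terms. By normality, $t-\sum\lfloor y_i\rfloor a_i$ is a sum of fewer than $d$ generators. So $t$ is the statistic of a table with at most $2d$ nonzero cells, and the count follows.

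For the inequality, restrict to the smallest face of the cone generated by the $a_i$ that contains $t$. The restricted model is normal and lies in $\mathcal M$, and its values of $n$ and $d$ are no larger. We may thus assume that $t$ is in the relative interior of the cone. The case $d=1$ is trivial, so let $d\ge2$.

Regard $\theta$ as a linear functional on the span of the $a_i$. Put

$$c_t=\sup_\theta\exp\{\theta\cdot t-N\psi(\theta)\}.$$

We must bound $|\mathcal Y_t|\,c_t$ from below.

For $j\le N$ and $i\le n$, let $\gamma_{ji}=-\log E_{ji}$, where the $E_{ji}$ are independent standard exponential variables. For fixed $\theta$, the letters

$$x_j(\theta)=\arg\max_i(\gamma_{ji}+\theta\cdot a_i)$$

are almost surely well defined, and they are independent with law $q_\theta$. Let $\omega=\max\gamma_{ji}-\min\gamma_{ji}$. With probability at least $1/2$, all $E_{ji}$ lie between $1/(4nN)$ and $4nN$. In that case

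$$e^\omega\le16n^2N^2.\tag{3.1}$$

Consider the convex, piecewise linear function

$$\Phi(\theta)=\sum_{j=1}^N\max_i(\gamma_{ji}+\theta\cdot a_i)-\theta\cdot t .$$

It is unchanged when the same constant is added to every $\theta\cdot a_i$, so normalize by $\theta\cdot a_1=0$. On this $(d-1)$-dimensional space $\Phi$ tends to infinity, because $t$ is interior. Let $\theta^*$ be an extreme point of the set of minimizers, and let $I_j$ be the set of maximizing cells in row $j$ at $\theta^*$.

The differences $a_i-a_{i'}$, with $i,i'$ in a common $I_j$, span $d-1$ dimensions. Otherwise $\Phi$ would be affine, and hence constant, on a segment centered at $\theta^*$.

Call a list $\tau$ of $d-1$ triples $(j,i,i')$ a *pattern* if its differences $a_i-a_{i'}$ are linearly independent. There are at most $(Nn^2)^{d-1}$ patterns. Let $J$ be the set of rows occurring in $\tau$, and let $\theta_\tau$ solve

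$$\gamma_{ji}+\theta\cdot a_i=\gamma_{ji'}+\theta\cdot a_{i'},\qquad(j,i,i')\in\tau .$$

We have shown that $\theta^*=\theta_\tau$ for some pattern. For each fixed pattern, $\theta_\tau$ depends only on the rows in $J$. Given those rows, the letters $x_j=x_j(\theta_\tau)$, $j\notin J$, are almost surely well defined and are independent with law $q_{\theta_\tau}$.

Let $A_\tau$ be the event that this partial word extends to a word of $\mathcal Y_t$ and satisfies

$$\prod_{j\notin J}q_{\theta_\tau}(x_j)\le c_t(16n^3N^2)^{d-1}.\tag{3.2}$$

At most $|\mathcal Y_t|$ partial words extend. Conditioning on the rows in $J$ therefore gives

$$P(A_\tau)\le|\mathcal Y_t|\,c_t(16n^3N^2)^{d-1}.\tag{3.3}$$

We claim that, almost surely, $A_\tau$ occurs if $\theta_\tau=\theta^*$ and (3.1) holds. Since $\theta^*$ minimizes $\Phi$, there are probability vectors $\pi_j$ supported on $I_j$ such that

$$t-\sum_{j\notin J}a_{x_j}=\sum_{j\in J}\sum_i\pi_{ji}a_i.\tag{3.4}$$

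The left side is an integer combination of the $a_i$, and the right side is a nonnegative one. By normality it is a sum of $|J|$ generators, so the partial word extends.

For $i\in I_j$ we have $\theta^*\cdot a_i\ge\theta^*\cdot a_{i'}-\omega$ for all $i'$. Hence $q_{\theta^*}(i)\ge e^{-\omega}/n$. By (3.4),

$$\sum_{j\notin J}\log q_{\theta^*}(x_j)=\theta^*\cdot t-N\psi(\theta^*)-\sum_{j\in J}\sum_i\pi_{ji}\log q_{\theta^*}(i)\le\log c_t+(d-1)\log(ne^\omega).$$

This proves (3.2) and the claim.

Summing (3.3) over patterns gives $1/2\le|\mathcal Y_t|\,c_t(16n^5N^3)^{d-1}$, which implies the theorem. $\square$

### 3.2. Normal models

**THEOREM 3.2.** *(a) Every normal model satisfies*

$$N_{\rm ex}(\varepsilon)\le C\big(\sqrt n+d\log(n/\varepsilon)\big)/\varepsilon^2 .$$

*(b) There is an absolute constant $c_0>0$ such that every model with $d\le c_0n$ satisfies $N_{\rm all}(\varepsilon)\ge c\sqrt n/\varepsilon^2$ for $\varepsilon\le1/5$.*

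*Consequently, for normal models with $n$ large, $\varepsilon\le1/5$ and $d\log(n/\varepsilon)\le\sqrt n$, both sample sizes are of order $\sqrt n/\varepsilon^2$.*

**PROOF.** (a) By Theorem 3.1, Corollary 2.4 applies with $L=5d\log(2nN)$. Since $d\le n$, the requirement $N\varepsilon^2\ge C\Lambda$ is met by a multiple of four of the stated order.

(b) We use Paninski's perturbations. Put $k=\lfloor n/2\rfloor$ and $\eta=5\varepsilon$. For $z\in\{\pm1\}^k$, let $p_z$ give cells $2i-1$ and $2i$ the probabilities $(1+\eta z_i)/n$ and $(1-\eta z_i)/n$. A leftover cell gets probability $1/n$.

By Sauer's lemma, the set $\{i:q_\theta(2i-1)>q_\theta(2i)\}$ takes at most $(ek/d)^d$ values. For uniform $z$, the set $\{i:z_i=1\}$ differs from a given set in at most $k/4$ places with probability at most $e^{-k/8}$. If $c_0$ is small, at least $7/8$ of the $z$ therefore disagree with every $q_\theta$ on more than $k/4$ pairs. Each such pair contributes at least $\eta^2/(2n)$ to $h^2$. For these $z$ we get $h^2(p_z,\mathcal M)\ge\eta^2/24\ge\varepsilon^2$.

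The uniform distribution belongs to $\mathcal M$. Its $N$-fold product and the average of the $p_z^{\otimes N}$ have chi-square divergence

$$E\Big(1+\frac{2\eta^2}n\sum_iz_iz_i'\Big)^N-1\le e^{N^2\eta^4/n}-1,$$

where $z'$ is an independent copy of $z$. A successful test separates these two laws by at least $\frac78\cdot\frac34-\frac14$. This forces $N\ge c\sqrt n/\varepsilon^2$. $\square$

**REMARKS.** (i) The test in (a) does not depend on $\varepsilon$.

(ii) A model is normal whenever its toric ideal has a square-free initial ideal [Sturmfels (1996), Proposition 13.15]. A Gröbner basis computed for sampling can thus also certify power.

(iii) A term of order $d$ is necessary in (a). For $d\ge3$, take the normal model defined by $q_1\cdots q_d=q_0^d$. Every member has $q_0\le1/(d+1)$, so the point mass at cell $0$ is at distance at least $1$. For $N<d$ every fiber is a single table, and exact tests have power at most $\alpha$. Hence $N_{\rm ex}(1)\ge d$. We do not know whether the logarithm in (a) is needed.

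### 3.3. General models

Let $\nu(\varepsilon)$ be the supremum of the sizes $|t|$ for which

$$U_t\{h(\hat p,\mathcal M)\ge\varepsilon\}>1/2,$$

with $\nu(\varepsilon)=0$ if there are none. This is the size of the largest fiber whose typical table stays away from the model. It controls the cost of conditioning from both sides.

**PROPOSITION 3.3.** *For every model, $N_{\rm ex}(\varepsilon)\ge\nu(\varepsilon)/(8n)$ and $N_{\rm ex}(2\varepsilon)\le C(\nu(\varepsilon)+n/\varepsilon^2)$.*

**PROOF.** Take $t$ as in the definition of $\nu$, and a successful exact test based on $k\le|t|$ observations. Draw a word from $U_t$. On $k$ letters sampled from it without replacement, the test rejects with probability at most $1/4$. On $k$ letters sampled with replacement, it rejects with probability at least $(1-\alpha)/2\ge3/8$. For an urn with $|t|$ balls of $n$ colors, the two sampling schemes assign any event probabilities within $nk/|t|$ of each other [Diaconis and Freedman (1980)]. Hence $k\ge|t|/(8n)$.

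For the second bound, take $b=\lceil\log_2(1/\alpha)\rceil$ samples, each of size $N>\max\{\nu(\varepsilon),bn/(\alpha\varepsilon^2)\}$. Reject if all $b$ empirical distributions are at distance at least $\varepsilon$ from $\mathcal M$. Given the $b$ statistics, the null rejection probability is at most $2^{-b}$, so the test is exact. The power statement follows from $Eh^2(\hat p,p)\le n/N$. $\square$

A *circuit* is a primitive integer relation $\sum g_ia_i=0$ of minimal support. Let $\Gamma\ge1$ bound $\sum_i|g_i|$ over all circuits.

**PROPOSITION 3.4.** *For every model, $N_{\rm ex}(\varepsilon)\le Cn\Gamma\log(n\Gamma/\varepsilon)/\varepsilon^2$.*

**PROOF.** Fix $t$ of size $N$. Let $q$ maximize the entropy $\mathrm{Ent}$ subject to $N\sum q_ia_i=t$. Then $q\in\mathcal M$, and $q$ gives each word of $\mathcal Y_t$ probability $e^{-N\mathrm{Ent}(q)}$.

Take a table $x$ in the fiber. The real relation $Nq-x$ can be written $\sum c_jg_j$, with $c_j\ge0$ and at most $n$ circuits $g_j$ whose signs agree with those of $Nq-x$ [Sturmfels (1996), Chapter 4]. The table $x'=x+\sum\lfloor c_j\rfloor g_j$ lies coordinatewise between $x$ and $Nq$. So it belongs to the fiber, and $\sum_i|x_i'-Nq_i|\le n\Gamma$.

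For $y,y'\in[0,N]$ we have $|y\log y-y'\log y'|\le|y-y'|(1+\log N)+1$. At least $(N+1)^{-n}e^{N\mathrm{Ent}(x'/N)}$ words have table $x'$. It follows that $P_q(t)\ge e^{-L}$ with $L=Cn\Gamma\log(2N)$. There are at most $(N+1)^n\le e^L$ statistics of size $N$, so Corollary 2.4 applies. $\square$

The degree of a Markov basis cannot replace $\Gamma$ here.

**EXAMPLE 3.5.** Take a one-parameter family on $n=2k+2$ cells. Cell $w$ has score $0$. Cell $x_i$ has score $2^i3^k$ for $0\le i\le k$, and cell $y_i$ has score $3^i2^k$ for $0\le i<k$. Write $y_k=x_k$. The binomials

$$x_i^2-wx_{i+1},\qquad y_i^3-w^2y_{i+1},\qquad0\le i<k,$$

form a Gröbner basis of the toric ideal, with the first terms leading. Indeed, by uniqueness of binary and ternary expansions, monomials divisible by none of these leading terms have distinct statistics. So there is a Markov basis of degree three.

Let $p(w)=\kappa$, $p(x_i)=\kappa2^{-2^i}$, and $p(y_i)=0$ for $i<k$. The normalizing constant satisfies $1/2\le\kappa\le1$. Every $q\in\mathcal M$ has $q(y_0)\ge\min\{q(w),q(x_0)\}$, so $h^2(p,\mathcal M)\ge1/8$.

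A sample from $p$ has total score $3^ku$, where $Eu\le2N$. If $u<2^k$, divisibility shows that no table in the fiber uses $y_0,\dots,y_{k-1}$. All words of $\mathcal Y_t$ then have the same probability $\kappa^N2^{-u}$. An exact test therefore has power at most $\alpha+2N/2^k$ at $p$. Thus $N_{\rm ex}(1/3)\ge2^{k-2}$, while $N_{\rm all}(1/3)\le Ck$.

## 4. Contingency tables

Section 4.1 treats no three-factor interaction, and Section 4.2 treats general hierarchical models. Call a set of cells a *face* if it is the zero set of a nonnegative function of the form $i\mapsto\theta\cdot a_i$.

**LEMMA 4.1.** *Suppose the integer relations supported on a face $F$ are exactly the multiples of some $g\ne0$. Then $N_{\rm ex}(\varepsilon)\ge\max_i|g_i|$ whenever $\varepsilon^2\le1/(2|F|)$.*

**PROOF.** Let $p$ be uniform on $\{i:g_i>0\}$. Every $q\in\mathcal M$ satisfies $\prod q_i^{g_i^+}=\prod q_i^{g_i^-}$, and the two sides have the same degree. So $q_i\le q_{i'}$ for some $i,i'$ with $g_i>0>g_{i'}$. Then

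$$h^2(p,q)\ge(\sqrt{p_i}-\sqrt{q_i})^2+q_i\ge p_i/2\ge1/(2|F|).$$

A sample from $p$ lies in $F$, and so does every table in its fiber. If $N<\max|g_i|$, this fiber is a single table. The conditional law under $p$ is then $U_t$, so exact tests have power at most $\alpha$. $\square$

### 4.1. No three-factor interaction

The sufficient statistic consists of all line sums of an $\ell\times\ell\times\ell$ table.

**THEOREM 4.2.** *For this model, $N_{\rm ex}(\varepsilon)\le e^{C\ell^2}\varepsilon^{-2}\log(2/\varepsilon)$. If $R\ge2$ is an integer with $R\le\ell/144$ and $R\le1/(9\varepsilon)$, then*

$$N_{\rm ex}(\varepsilon)\ge2^{2R^2-2}.$$

*In particular, (1.4) holds for large $\ell$.*

**PROOF.** The matrix of line sums has rank $d\le3\ell^2$ and three ones in each column. Cramer's rule and Hadamard's inequality give $\Gamma\le(d+1)3^{d/2}$. Proposition 3.4 now gives the upper bound.

For the lower bound we construct a face to which Lemma 4.1 applies. A *checker* is a matrix $(e_a-e_b)\otimes(f_c-f_{c'})$, that is, a basic $2\times2$ move. A linear dependence among checkers gives a three-way move when the checkers are placed in separate layers, as in Diaconis and Sturmfels (1998), Section 4.1. We build a dependence with large coefficients and then pack it tightly.

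*Step 1: doubling.* Put $s=2R^2-2$. Take rows $0,\dots,s+1$ and columns $k',k''$ for $0\le k\le s$. Let $Q_k=(e_k-e_{k+1})\otimes(f_{k'}-f_{k''})$. For a given $k$ with $1\le k\le s$, write

$$u_1=e_{k-1}-e_k,\qquad u_2=e_k-e_{k+1},\qquad u_3=e_{k+1}-e_{k-1},$$

and let $v_1,\dots,v_4$ be the unit vectors of columns $(k-1)',(k-1)'',k',k''$. Then

$$\begin{aligned}-Q_{k-1}={}&u_1\otimes(v_3-v_4)+u_3\otimes(v_1-v_4)+u_3\otimes(v_3-v_2)\\&+u_2\otimes(v_1-v_3)+u_2\otimes(v_4-v_2)+2Q_k .\end{aligned}\tag{4.1}$$

This is a rearrangement of $(u_1+u_2+u_3)\otimes(v_1-v_2+v_3-v_4)=0$.

The six checkers on the right are linearly independent. Indeed, $\sum u_j\otimes b_j=0$ forces $b_1=b_2=b_3$. The span of $v_3-v_4$ meets the span of $v_1-v_4$ and $v_3-v_2$ only in zero, so all $b_j$ vanish. The column vectors attached to each $u_j$ are independent, so all coefficients vanish.

Start with a list of two copies of $Q_0$. At stage $k$, replace one copy of $Q_{k-1}$ by the six checkers in (4.1). Their entries outside $Q_{k-1}$ are used by no earlier checker. In any dependence, their contribution is therefore a matrix with zero margins supported on the entries of $Q_{k-1}$. This is a multiple of $Q_{k-1}$, so the six coefficients are proportional to those in (4.1).

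By induction, the final list of $5s+2$ checkers has a unique dependence up to scale. When the remaining $Q_0$ has coefficient $1$, all coefficients are integers and $Q_s$ has coefficient $\pm2^s$.

*Step 2: folding.* List the points of an $R\times R$ grid as $P_b=(x_b,y_b)$, $0\le b<R^2$, with consecutive points adjacent. Send row $k$ to the row labeled $(x_{\lfloor k/2\rfloor},\,k\bmod6)$. Send columns $k'$ and $k''$ to two columns labeled $(y_{\lfloor k/2\rfloor},\,k\bmod6)$, keeping the primes. This uses at most $6R$ rows and $12R$ columns.

The first coordinates of its row and column place each matrix entry at a grid point. A checker from stage $k$ has all its entries at $P_b$ or $P_{b+1}$, where $b=\lfloor(k-1)/2\rfloor$. We count the remaining $Q_0$ with stage $1$.

If an entry in use lands at $P_b$, its original row and column indices both lie in $\{2b-2,\dots,2b+3\}$. They can then be recovered from their residues modulo $6$. So folding is injective on the entries in use. It sends checkers to checkers and leaves their dependences unchanged.

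*Step 3: layers.* The *anchor* of a checker is whichever of $P_b,P_{b+1}$ has the smaller coordinate sum. Each grid point anchors at most $24$ checkers; number them. Place checker number $e$ with anchor $(x,y)$ in the layer labeled $(x+y,\,x\bmod3,\,e)$. This uses at most $144R$ layers. Let $F$ be the set of occupied cells, so that $|F|=4(5s+2)\le40R^2$.

For a cell $(i,j,k)$, let $w$ be the first coordinate of row $i$ plus that of column $j$ minus that of layer $k$. Unused levels are given coordinate $0$. Consider

$$w(w-1)+\mathbf 1\{\text{row }i\text{ is unused in layer }k\}+\mathbf 1\{\text{column }j\text{ is unused in layer }k\}.\tag{4.2}$$

This is nonnegative, and it is a sum of functions of two indices each. It vanishes on $F$.

Conversely, suppose it vanishes at $(i,j,k)$. Then $i$ and $j$ are a row and a column of checkers in layer $k$, with anchors $(x,y)$ and $(\tilde x,\tilde y)$. We have $w-(x-\tilde x)\in\{0,1,2\}$ and $w\in\{0,1\}$, so $|x-\tilde x|\le2$. Since $x\equiv\tilde x\pmod3$, the anchors agree, and so do the checkers. Thus $F$ is the zero set of (4.2) and is a face.

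Distinct checkers in one layer have anchors at least three apart in each coordinate, so they share no row or column. A table on $F$ with zero line sums is therefore a multiple of the checker on each group of four cells. The line sums across layers say that these multiples form a dependence. By Step 1, the integer relations on $F$ are the multiples of one $g$ with $\max|g_i|\ge2^s$. Lemma 4.1 completes the proof. $\square$

### 4.2. Hierarchical models

A hierarchical model on $m$ factors is given by a simplicial complex. Its sufficient statistic consists of the margins indexed by the complex, and we assume that all main effects are included. The model is *decomposable* if the complex is the clique complex of a chordal graph [Lauritzen (1996)].

**THEOREM 4.3.** *Fix a hierarchical model on $m$ factors, each with $\ell$ levels.*

*(a) If it is decomposable, then (1.3) holds with $n=\ell^m$.*

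*(b) If it is not, there are $c,\ell_0>0$, depending only on $m$, such that*

$$N_{\rm ex}(\varepsilon)\ge\exp\{c\min(\ell,1/\varepsilon)^2\}\qquad\text{whenever }\min(\ell,1/\varepsilon)\ge\ell_0 .$$

*Thus $N_{\rm ex}(1/\ell)$ is bounded by a polynomial in $\ell$ if and only if the model is decomposable, whereas $N_{\rm all}(1/\ell)$ always is.*

**PROOF.** (a) A lattice point of the cone is a consistent family of nonnegative integer margins. Two integer tables that agree on their common margin can be glued. For each value of the common factors, this amounts to filling in a two-way table whose row and column sums have equal totals. Gluing along a junction tree gives a table with the required margins. So the model is normal, and Theorem 3.2 applies.

(b) The complex has either a minimal nonface with $r\ge3$ factors or an induced cycle on $r\ge4$ factors. Fixing all other factors at one level defines a face, so we need only treat these two models.

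For the cycle, the cells on which factors $3,\dots,r$ agree form a face. This face is the model of no three-factor interaction, so it contains the face $F$ of Section 4.1.

For the minimal nonface, the statistic consists of all line sums of an $r$-way table. The set $F\times\{1,2\}^{r-3}$ is a face. Its relations are the multiples of $g\otimes(1,-1)^{\otimes(r-3)}$.

In both cases Lemma 4.1 applies to a face with at most $40\cdot2^{m-3}R^2$ cells. Take $R$ to be the integer part of a small multiple of $\min(\ell,1/\varepsilon)$. The last assertion follows with (1.2). $\square$

**REMARKS.** (i) The hard alternatives in (b) have many cells of probability zero. For fixed $\varepsilon$, the lower bound stops growing once $\ell$ exceeds $1/\varepsilon$. We have not determined the growth of $N_{\rm ex}$ in that range.

(ii) Unequal numbers of levels can restore normality. By the integrality of network flows, no three-factor interaction is normal for $2\times J\times K$ tables. So is independence in two-way tables with any pattern of structural zeros. Theorem 3.2 covers both.

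## 5. Ranked data

Let the cells be the permutations of $m$ items, and let the statistic be the sum of the observed permutation matrices. This is the first-order model of Diaconis and Sturmfels (1998), Section 6. It has $n=m!$ and $d=(m-1)^2+1$.

**COROLLARY 5.1.** *For large $m$ and $1/m!\le\varepsilon\le1/5$,*

$$c\,\frac{\sqrt{m!}}{\varepsilon^2}\le N_{\rm all}(\varepsilon)\le N_{\rm ex}(\varepsilon)\le C\,\frac{\sqrt{m!}}{\varepsilon^2}.$$

**PROOF.** A nonnegative integer matrix with constant row and column sums is a sum of permutation matrices, so the model is normal. Also $d\log(n/\varepsilon)\le2m^3\log m\le\sqrt{m!}$ for large $m$. Apply Theorem 3.2. $\square$

Thus the exact test attains the optimal order of sample size, although for fixed $\varepsilon$ only a vanishing fraction of the rankings is ever observed.

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*. arXiv:1507.05952.

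Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* **47**.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50**.

Barvinok, A. (2009). Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *Int. Math. Res. Not.*

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* **49**.

Berstein, Y. and Onn, S. (2009). The Graver complexity of integer programming. *Ann. Comb.* **13**.

Brändén, P., Leake, J. and Pak, I. (2023). Lower bounds for contingency tables via Lorentzian polynomials. *Israel J. Math.* **253**.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

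Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *SODA*.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* **41**.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8**.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* **15**.

Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.

Howes, M. (2023). Markov chain Monte Carlo significance tests. arXiv:2310.04924.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* **50**.

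Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2023). Conditional independence testing for discrete distributions: beyond χ²- and G-tests. arXiv:2308.05373.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

Leake, J. and Mohammadi Yekta, M. (2026). Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

Lehmann, E. L. (1986). *Testing Statistical Hypotheses*, 2nd ed. Wiley.

Lockhart, R. A. (2012). Conditional limit laws for goodness-of-fit tests. *Bernoulli* **18**.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19**.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54**.

Papandreou, G. and Yuille, A. L. (2011). Perturb-and-MAP random fields. *ICCV*.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

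Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. Amer. Math. Soc.

Yates, F. (1984). Tests of significance for 2 × 2 contingency tables. *J. Roy. Statist. Soc. Ser. A* **147**.
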